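# A COUNTING PROOF FOR OPTIMAL ONLINE CHECKPOINTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adjoint computation needs the states of a forward integration in reverse order. Online checkpointing supplies them with $c$ checkpoints when the number $l$ of time steps is not known in advance. Assuming that all time steps cost the same and that copying states is free, Stumm and Walther proved that an algorithm of Heuveline and Walther is optimal for $l\le\binom{c+2}{2}$. We prove this theorem by counting the states that are missing when the reversal starts. The proof needs neither an induction on $c$ nor the theory of offline checkpointing. For $\binom{c+2}{2}<l\le\binom{c+3}{3}$, we derive their replacement condition from one identity based on the known offline cost. The same identity gives an online schedule that exceeds the optimum by at most one time step in that range.

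**Key words.** online checkpointing, adjoint computation, program reversal

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction

Gradients of time-dependent problems are commonly obtained by integrating an adjoint equation backward in time. Each backward step reads a state of the forward solution, and for large problems these states do not all fit into memory. One therefore keeps a few of them in checkpoints and recomputes the others. With adaptive time stepping, the forward integration has the form

> **for** $i=0,1,\dots$: evaluate $x_{i+1}=F_i(x_i)$ and test a stopping criterion.

If it stops at $x_l$, the reversal is

> **for** $i=l-1,\dots,0$: evaluate $\lambda_i=\bar F_i(\lambda_{i+1},x_i)$.

For known $l$, the best use of $c$ checkpoints is governed by the numbers $\beta(c,r)=\binom{c+r}{c}$, where $r$ is called the repetition number. This offline theory is due to Griewank [1], Grimm, Pottier, and Rostaing-Schmidt [3], and Griewank and Walther [2]. For unknown $l$, Hinze and Sternberg [5] gave a heuristic, and Wang, Moin, and Iaccarino [7] gave an algorithm that minimizes the repetition number for every $l$.

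Heuveline and Walther [4] proposed an online algorithm for $l\le\beta(c,2)$. Stumm and Walther [6, Theorem 2.2] proved that it minimizes the total number of time step evaluations. Their proof, the only one we know, is an induction on $c$. Its induction step treats four ranges of $l$ and compares each with the offline optimum from [2]. For $\beta(c,2)<l\le\beta(c,3)$, they proved a replacement condition [6, Theorem 2.3] by a further case analysis and based a second algorithm on it.

We prove the optimality theorem, for the same algorithm and the same range, from two observations. Every schedule must recompute each state that is missing when the reversal starts. The algorithm starts the reversal with as few states missing as possible and recomputes each of them once. We then give a short proof of the replacement condition and construct a schedule for $\beta(c,2)<l\le\beta(c,3)$ whose gap to optimality is at most one, where [6] states two.

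The division of the time axis into pieces of decreasing length used below is the case $r=2$ of the binomial partition in [1]. It also underlies [4, 6]. The intervals in Proposition 2.1 are those obtained by iterating the condition for an optimal checkpoint position in [2].

Section 2 contains the cost model and all proofs. Section 3 works out an example, and section 4 concludes.

## 2. Online checkpointing

We use the model of [6]. The memory consists of $c\ge1$ checkpoints and the current state, which is initially $x_0$. The time step $F_i$ replaces the current state $x_i$ by $x_{i+1}$, and the adjoint step $\bar F_i$ needs $x_i$ as the current state. Copying is free. The *cost* of a schedule is the number of time steps it evaluates, not counting work inside the adjoint steps.

In the first forward integration, $x_i$ remains available until the stopping criterion has been tested on $x_{i+1}$. The final state $x_l$ only initializes $\lambda_l$ and is then dropped. Thus the reversal starts with $x_{l-1}$ as the current state. We write
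$$u_2=\beta(c,2),\qquad u_3=\beta(c,3),\qquad z_+=\max(z,0).$$

The following published result is needed only in section 2.2.

**Theorem 2.1** (offline cost [2]). *For known $l\ge1$, the least number of time steps needed to provide $x_{l-1},\dots,x_0$ in this order with $c$ checkpoints is*
$$t(c,l)=rl-\beta(c+1,r-1),\qquad\text{where }\ \beta(c,r-1)<l\le\beta(c,r)$$
*and $\beta(\cdot,-1)=0$.*

Since $\sum_{k<r}\beta(c,k)=\beta(c+1,r-1)$, this can be written as
$$t(c,l)=\sum_{k\ge0}\bigl(l-\beta(c,k)\bigr)_+ .\tag{2.1}$$
Our schedules also evaluate $F_{l-1}$, so the minimal cost is $t(c,l)+1$, as in the proof of [6, Theorem 2.2].

### 2.1. Optimal online checkpointing for $r=2$

Write the states $x_0,\dots,x_{u_2-1}$ consecutively in rows $k=0,\dots,c$, where row $k$ has $c+1-k$ entries. Call the first entry of a row its *head*, and call the entries strictly between the first and the last *inner*. For $c=4$, with the heads in bold, the indices are
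$$\begin{array}{lccccc}
\text{row }0:&\mathbf 0&1&2&3&4\\
\text{row }1:&\mathbf 5&6&7&8\\
\text{row }2:&\mathbf 9&10&11\\
\text{row }3:&\mathbf{12}&13\\
\text{row }4:&\mathbf{14}
\end{array}$$

**Algorithm I** ([4, 6]). The checkpoints are numbered $0,\dots,c-1$.

> **for** $n=0,\dots,u_2-1$
>
> 1. Evaluate $x_{n+1}=F_n(x_n)$. If the stopping criterion holds, start the reversal.
> 2. Otherwise, let $k$ be the row of $x_n$.
>    - If $x_n$ is the last entry of the row, store nothing.
>    - Else, if it is the head, store it in checkpoint $c-k$ (in checkpoint $0$ if $k=0$).
>    - Else it is the $i$th inner entry for some $i$; store it in checkpoint $i$.

This is Algorithm I of [6] with its counters written out: during row $k$, the variable $o$ used there equals $c-k$, and $p$ is the index of the last entry of the row.

The reversal is also the one analyzed in [6]. Each state is discarded after its adjoint step. If the state needed next is missing, it is recomputed from its nearest stored predecessor, and all states on the way are kept. The proof below shows that there is room for them.

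**Theorem 2.2** (optimal online checkpointing for $r=2$). *Let $c\ge1$ and $1\le l\le u_2$. Algorithm I computes the adjoint with at most $c$ checkpoints at cost*
$$l+(l-c-1)_+ .\tag{2.2}$$
*No schedule with $c$ checkpoints costs less, even if it knows $l$ in advance.*

*Proof.* When the first adjoint step begins, any schedule has evaluated at least $l$ time steps and holds at most $c+1$ of the states $x_0,\dots,x_{l-1}$. Each of the others is still needed and must be recomputed. Hence (2.2) is a lower bound.

Now consider Algorithm I. Row $0$ fills all checkpoints. For $k\ge1$, row $k$ writes once to each of the checkpoints $1,\dots,c-k$, and these are exactly the ones that hold the inner entries of row $k-1$. So if $x_{l-1}$ lies in row $K$, the reversal starts with the following in memory:

- the heads of all earlier rows,
- all of row $K$ up to $x_{l-1}$,
- possibly some inner entries of row $K-1$, and nothing else.

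If $K=0$, no state is missing. Otherwise the memory holds $c+1$ distinct states. In both cases exactly $(l-c-1)_+$ states are missing.

The reversal computes each missing state once, so it remains to check that it never runs out of memory. A recomputation takes place in some row $k<K$, and it stays in that row because the head is stored. At that time all later rows have been discarded, and of the earlier rows only the $k$ heads are in memory. These heads and the whole of row $k$ make up
$$k+(c+1-k)=c+1$$
states, which fit into the $c$ checkpoints and the current state. ∎

### 2.2. Almost optimal online checkpointing for $r=3$

A *distribution for $l$* consists of stored states with indices $0=p_c<\dots<p_1<l-1$. Put $p_0=l-1$. We describe the distribution by its distances
$$a_j=p_{j-1}-p_j\quad(1\le j\le c),\qquad a_1+\dots+a_c=l-1 .$$
As in [6], the segment of $a_j$ states beginning at $p_j$ is reversed by an optimal offline schedule with $j$ checkpoints, namely its own and the $j-1$ already released. The total cost is
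$$\hat t=l+\sum_{j=1}^c t(j,a_j),\tag{2.3}$$
and the *gap* of the distribution is $\hat t-t(c,l)-1$.

**Proposition 2.1** (gap formula). *For $u_2\le l\le u_3$, the gap equals $\sum_{j=1}^c g_j(a_j)$, where*
$$g_j(a)=(j+1-a)_++\sum_{k\ge2}\bigl(a-\beta(j,k)\bigr)_+ .$$
*In particular, the gap is zero if and only if $j+1\le a_j\le\beta(j,2)$ for all $j$.*

*Proof.* By (2.1), $t(j,a)=(a-1)+(a-j-1)+g_j(a)$ for $a\ge1$. Since $\sum_j a_j=l-1$ and $\sum_j(j+1)=u_2-1$, summation gives
$$\hat t=l+(l-c-1)+(l-u_2)+\sum_j g_j(a_j).$$
By (2.1) again, the first three terms add up to $t(c,l)+1$. ∎

Call a distribution *regular* if
$$1\le a_1\le3\qquad\text{and}\qquad j+1\le a_j\le\beta(j,2)\quad\text{for }2\le j\le c .$$
This implies $l\le u_3$, because $\sum_{j=1}^c\beta(j,2)=u_3-1$. For $l\ge u_2$, a regular distribution therefore has gap $1$ if $a_1=1$ and gap $0$ otherwise. Algorithm I ends with the heads of rows $0,\dots,c-1$ in the checkpoints. Its distances are $(2,3,4,\dots,c+1)$ for $l=u_2$ and, if nothing more is stored, $(3,3,4,\dots,c+1)$ for $l=u_2+1$. Both distributions are optimal.

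When $l$ increases by one, there are two possibilities. Either nothing is stored and $a_1$ increases by one, or the current state overwrites $x_{p_m}$ for some $1\le m\le c-1$. The second has the effect
$$(a_1,\dots,a_c)\ \longmapsto\ (1,\ a_1,\dots,a_{m-1},\ a_m+a_{m+1},\ a_{m+2},\dots,a_c).\tag{2.4}$$

**Theorem 2.3** (replacement condition). *Let $u_2\le l\le u_3$, and let a distribution for $l$ have $a_1=1$ and gap $1$. Then the same checkpoints are optimal for $l+1$ and $l+2$. Suppose that $x_{l+1}$ then overwrites $x_{p_m}$, where either*

1. *$2\le m\le c-1$, $\ a_m+a_{m+1}\le\beta(m+1,2)$, and $a_j>j+1$ for $2\le j<m$, or*
2. *$m=1$ and $a_2=3$.*

*Then the resulting distribution for $l+3$ again has $a_1=1$ and gap $1$.*

*Proof.* Since $g_1(1)=1$ accounts for the whole gap, the distribution is regular. It stays regular while $a_1$ grows to $2$ and $3$, which proves the first claim. Now apply (2.4) with $a_1=3$. Each distance $a_j$ with $j<m$ moves to position $j+1$ and satisfies $j+2\le a_j\le\beta(j+1,2)$. The merged distance has position $m+1$ and lies between $m+2$ and $\beta(m+1,2)$ under either rule. Hence the new distribution is regular. ∎

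Theorem 2.3 contains Proposition 2.1 and Theorem 2.3 of [6]. In the notation used there, $m=c-i$ and $d_1=a_1+1$, while $d_j=a_j$, $d_j^s=j+1$, and $d_j^e=\beta(j,2)$ for $j\ge2$. These are the values used in the proof in [6]; the displayed definitions of $d_i^s$ and $d_i^e$ print $i+2$ for $i+1$. The hypothesis $a_1=1$ is likewise used in that proof without appearing in the statement. It cannot be dropped: for $c=3$, the distribution $(2,3,11)$ has gap $1$, and rule 2 leads to $(1,7,11)$, which has gap $3$.

Algorithm II of [6] continues Algorithm I as follows. Let $D=\{u_3-\beta(j,3):1\le j\le c\}$. Whenever $a_1=3$, it stores the current state by rule 1 or 2, taking the smallest admissible $m$ with $p_m\notin D$. If the index of the next state belongs to $D$, it makes a correction and stores that state in the same checkpoint. It is taken for granted in [6] that an admissible $m$ exists, and we state this as a hypothesis.

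**Corollary 2.1** (gap of Algorithm II). *For $u_2<l\le u_3$, Algorithm II has gap at most $2$, provided that it has found an admissible $m$ at each replacement so far.*

*Proof.* We claim that the distribution is always regular, except that $a_2$ may equal $7$. By the preceding proof, a replacement turns a regular distribution into a regular one with $a_2\in\{3,6\}$. A correction increases $a_2$ by one. It is not repeated at the next step, since $D$ contains no consecutive integers.

If $a_2=7$, then $a_2+a_3\ge11>\beta(3,2)$ whenever $c\ge3$, so the next replacement must have $m\ge3$. It moves the $7$ to position $3$, where this value is allowed, and the result is regular with $a_2=3$. This proves the claim, and the gap is at most $g_1(1)+g_2(7)=2$. ∎

Running (2.4) backward gives a different schedule, which needs no such hypothesis and has a smaller gap.

**Theorem 2.4** (online checkpointing with gap one). *For every $c\ge1$ there is a continuation of Algorithm I, depending only on $c$, whose distribution is regular for all $u_2<l\le u_3$. In this range its gap is $1$ if $x_{l-2}$ is stored when the reversal starts, and $0$ otherwise.*

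*Proof.* Say that a regular distribution has *anchor* $q$ if $a_q=\beta(q,2)$ and $a_j=j+1$ for all $j>q$. The distribution for $l=u_3$ with $a_j=\beta(j,2)$ for all $j$ has anchor $c$. The only distribution with anchor $1$ is the one that Algorithm I leaves for $l=u_2+1$.

We show that a distribution with anchor $q\ge2$ arises in one step from a regular distribution with anchor $q$ or $q-1$. Each such step lowers $l$ by one, so starting at $l=u_3$ we must reach anchor $1$. Read forward, the resulting sequence is the required continuation.

If $a_1>1$, decrease $a_1$ by one. If $a_1=1$, let $j\ge2$ be the least index with $a_j>\beta(j-1,2)$. It exists, and $j\le q$. Take the predecessor
$$(a_2,\dots,a_{j-1},\ a_j-j-1,\ j+1,\ a_{j+1},\dots,a_c),$$
which (2.4) with $m=j-1$ maps to the given distribution. By the choice of $j$, the distances $a_2,\dots,a_{j-1}$ satisfy the bounds of their new positions. Since $\beta(j,2)=\beta(j-1,2)+j+1$, we also have
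$$\tfrac12j(j-1)\le a_j-j-1\le\beta(j-1,2).$$
The left side is $1$ for $j=2$ and at least $j$ for $j\ge3$, so the predecessor is regular. Its anchor is $q$ if $j<q$, and $q-1$ if $j=q$. ∎

Among online schedules that keep $c$ states stored and are charged by (2.3), the bound $1$ is best possible for $c\ge2$. Indeed, gap zero requires $a_1\in\{2,3\}$, while each step either increases $a_1$ by one or resets it to $1$. So the gap cannot vanish for three consecutive values of $l$ in $[u_2,u_3]$.

## 3. Numerical example

Let $c=4$, so that $u_2=15$ and $u_3=35$. For $l=8$, Algorithm I starts the reversal with $x_0,x_2,x_5,x_6$ stored and $x_7$ current. It later recomputes $x_3$, $x_4$, and $x_1$ once each. The cost is $11$, in agreement with (2.2).

Table 3.1 lists the continuation from Theorem 2.4, with costs evaluated by (2.3). The minimal cost in this range is $3l-20$.

**Table 3.1.** *The schedule of Theorem 2.4 for $c=4$.*

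| $l$ | stored indices | distances at the first $l$ | cost | gap |
|---|---|---|---|---|
| 15, 16 | 0, 5, 9, 12 | (2, 3, 4, 5) | 25, 28 | 0, 0 |
| 17–19 | 0, 5, 9, 15 | (1, 6, 4, 5) | 32, 34, 37 | 1, 0, 0 |
| 20 | 0, 5, 15, 18 | (1, 3, 10, 5) | 41 | 1 |
| 21–23 | 0, 5, 15, 19 | (1, 4, 10, 5) | 44, 46, 49 | 1, 0, 0 |
| 24–26 | 0, 15, 19, 22 | (1, 3, 4, 15) | 53, 55, 58 | 1, 0, 0 |
| 27–29 | 0, 15, 19, 25 | (1, 6, 4, 15) | 62, 64, 67 | 1, 0, 0 |
| 30–32 | 0, 15, 25, 28 | (1, 3, 10, 15) | 71, 73, 76 | 1, 0, 0 |
| 33–35 | 0, 15, 25, 31 | (1, 6, 10, 15) | 80, 82, 85 | 1, 0, 0 |

## 4. Conclusion and outlook

Algorithm I is optimal for $l\le\beta(c,2)$ because any row, together with the heads before it, fits into memory. For $\beta(c,2)<l\le\beta(c,3)$, the gap is a sum of nonnegative terms, one for each distance. This reduces the replacement condition to a check of intervals and leads to a schedule with gap at most one.

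All results assume equal step costs and free copying. We have not shown that Algorithm II of [6] always finds an admissible checkpoint; Theorem 2.4 avoids that question by using another schedule. It would be interesting to know the smallest gap that an online schedule can guarantee for each $r\ge4$.
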